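# A short proof of regularization error estimates for optimal control problems with sparsity functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tikhonov regularization of a linear-quadratic elliptic control problem with $L^1$-cost and bounded box constraints is considered. The set where the unregularized adjoint state lies within $\varepsilon$ of a switching value is assumed to have measure $O(\varepsilon)$. Under this assumption, a short proof is given of the known rates $O(\alpha^{1/2})$ for the controls in $L^2$, and $O(\alpha)$ for the states in $L^2$ and the adjoint states in $L^\infty$. The proof consists of a shift of the adjoint state and one monotonicity inequality. Neither derivatives with respect to $\alpha$ nor a growth condition are needed.

**Mathematics Subject Classification.** 49K20, 49N45, 65J20.

**Keywords and phrases.** Sparsity, bang-bang control, Tikhonov regularization, regularization error estimates.

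## 1. Introduction

This note is concerned with the following optimal control problem, which we call **(P)**: Minimize

$$J(y,u)=\frac12\|y-y_d\|_{L^2}^2+\beta\|u\|_{L^1}+\frac\alpha2\|u\|_{L^2}^2 \tag{1.1}$$

among all pairs satisfying the state equation

$$Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and the bounds

$$u_a\le u\le u_b\quad\text{a.e. in }\Omega. \tag{1.3}$$

The weight $\beta\ge0$ is fixed and promotes controls with small support, see Stadler [8]. The parameter $\alpha\ge0$ is a regularization parameter. We write $u_\alpha$, $y_\alpha$, $p_\alpha$ for the optimal control, state and adjoint state, and ask how fast they converge as $\alpha\to0$.

G. Wachsmuth and D. Wachsmuth [10] studied this question under the regularity assumption

$$\mu\big(\{\,\big||p_0|-\beta\big|\le\varepsilon\,\}\big)\le C_p\,\varepsilon\qquad\text{for all }\varepsilon\ge0, \tag{1.4}$$

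where $\mu$ is the Lebesgue measure. Their main regularization result, [10], Theorem 3.7, states that

$$\|u_0-u_\alpha\|_{L^2}=O(\alpha^{d/2}),\qquad \|y_0-y_\alpha\|_{L^2}+\|p_0-p_\alpha\|_{L^\infty}=O(\alpha^{d}) \tag{1.5}$$

for every $d<1$. It also gives $d=1$ if, in addition, (1.4) holds with $p_\alpha$ in place of $p_0$, uniformly for almost all $\alpha$.

We prove (1.5) with $d=1$ and explicit constants from (1.4) alone, see Theorem 3.2. This contains both parts of that theorem. Our starting point is the classical inequality

$$\|y_0-y_\alpha\|_{L^2}^2+\alpha\|u_0-u_\alpha\|_{L^2}^2\le\alpha\int_\Omega u_0\,(u_0-u_\alpha)\,\mathrm dx. \tag{1.6}$$

We observe that it stays true, with nearly the same proof, if one integrates on the right only over the set $\{\,||p_0|-\beta|\le\alpha|u_0|\,\}$. By (1.4) this set has measure $O(\alpha)$, and the Cauchy–Schwarz inequality then yields the rates.

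Let us review the earlier proofs. In [10], the map $\alpha\mapsto u_\alpha$ is differentiated, the derivatives are estimated and integrated, and the exponent is raised by bootstrapping. The same authors obtained $d=1$ without the uniformity assumption in [11], so the rates themselves are not new. The shortest proofs known to us first derive from (1.4) a growth condition in $L^1(\Omega)$, an idea that goes back to [11]. We refer to von Daniels [2] for $\beta=0$, to Pörner and D. Wachsmuth [7] for semilinear equations and sparse controls, and to Clason, Do and Pörner [1] for multibang penalties. The argument below removes the growth condition and puts no other estimate in its place. A step-by-step comparison, together with related ideas from other fields, is given in Section 3.2.

### Notation and standing assumptions

We work in the setting of [10]. The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The operator

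$$Ay=-\sum_{i,j=1}^n\partial_i(a_{ij}\partial_jy)+c_0y$$

has symmetric, uniformly elliptic Lipschitz coefficients $a_{ij}$, satisfies $c_0\in L^\infty(\Omega)$, and is coercive on $H_0^1(\Omega)$. The weak solution of (1.2) defines a bounded injective linear operator $\mathcal S:L^2(\Omega)\to L^2(\Omega)$. By Stampacchia's theorem [9], there is a constant $C_S$ with

$$\|\mathcal S^\star f\|_{L^\infty}\le C_S\|f\|_{L^2}\qquad\text{for all }f\in L^2(\Omega). \tag{1.7}$$

No other property of the differential equation will be used.

The data satisfy $y_d\in L^2(\Omega)$ and $u_a,u_b\in L^\infty(\Omega)$ with $u_a\le0\le u_b$. We put $M:=\max(\|u_a\|_{L^\infty},\|u_b\|_{L^\infty})$ and write $U_{ad}$ for the set of all $u\in L^2(\Omega)$ obeying (1.3). The scalar product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and $\chi_E$ is the characteristic function of a set $E$.

## 2. Solvability and pointwise optimality conditions

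The material of this section is standard, *cf.* [8, 10]. Proofs are included to keep the note self-contained.

For every $\alpha\ge0$, the functional $\hat J(u):=J(\mathcal Su,u)$ is continuous on $L^2(\Omega)$, and it is strictly convex because $\mathcal S$ is injective. The set $U_{ad}$ is non-empty, convex, closed and bounded. Hence **(P)** has exactly one solution $u_\alpha$. We set

$$y_\alpha:=\mathcal Su_\alpha,\qquad p_\alpha:=\mathcal S^\star(y_d-y_\alpha).$$

For $x\in\Omega$ and $q\in\mathbb R$, let $\Phi_x(q)$ be the set of minimizers of $v\mapsto\beta|v|-qv$ on $[u_a(x),u_b(x)]$. This function has the slopes $-\beta-q$ and $\beta-q$, and their signs give

$$\Phi_x(q)=\begin{cases}\{u_a(x)\}&\text{if }q<-\beta,\\ \{0\}&\text{if }|q|<\beta,\\ \{u_b(x)\}&\text{if }q>\beta.\end{cases} \tag{2.1}$$

Moreover, $\Phi_x$ is monotone:

$$v_1\in\Phi_x(q_1),\ v_2\in\Phi_x(q_2)\quad\Rightarrow\quad(q_1-q_2)(v_1-v_2)\ge0. \tag{2.2}$$

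To see this, add $\beta|v_1|-q_1v_1\le\beta|v_2|-q_1v_2$ to the same inequality with the indices exchanged. For functions $u$ and $q$, we write $u\in\Phi(q)$ if $u(x)\in\Phi_x(q(x))$ for almost all $x$.

**Lemma 2.1.** *For every $\alpha\ge0$ we have $u_\alpha\in\Phi(p_\alpha-\alpha u_\alpha)$.*

*Proof.* The function $q:=p_\alpha-\alpha u_\alpha$ is the negative gradient of the quadratic part of $\hat J$ at $u_\alpha$. For $u\in U_{ad}$ and $t\in(0,1]$, optimality and the convexity of the $L^1$-norm give

$$0\le\frac{\hat J(u_\alpha+t(u-u_\alpha))-\hat J(u_\alpha)}{t}\le\int_\Omega\Big[(\beta|u|-qu)-(\beta|u_\alpha|-qu_\alpha)\Big]\mathrm dx+O(t).$$

Letting $t\searrow0$ shows that the integral is non-negative. Now take $u=u_b\chi_{\{q>\beta\}}+u_a\chi_{\{q<-\beta\}}$, which satisfies $u\in\Phi(q)$. Then the integrand is non-positive, so it vanishes almost everywhere. This means $u_\alpha\in\Phi(q)$. □

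## 3. Bounds for the regularization error

### 3.1. Estimation by a shift of the adjoint state

By (2.1), we may move $p_0(x)$ without destroying the relation $u_0\in\Phi(p_0)$, as long as we do not reach $\pm\beta$. We use this freedom to subtract $\alpha u_0$ wherever there is room for it. The following lemma does not require (1.4).

**Lemma 3.1.** *Let $\alpha>0$ and $E_\alpha:=\{\,||p_0|-\beta|\le\alpha|u_0|\,\}$. Then*

$$\|y_0-y_\alpha\|_{L^2}^2+\alpha\|u_0-u_\alpha\|_{L^2}^2\le\alpha\,(\chi_{E_\alpha}u_0,\,u_0-u_\alpha). \tag{3.1}$$

*Proof.* Put $q:=p_0-\alpha(1-\chi_{E_\alpha})u_0$. On $E_\alpha$ we have $q=p_0$. Outside $E_\alpha$, the shift $|q-p_0|=\alpha|u_0|$ is smaller than the distance $||p_0|-\beta|$ from $p_0$ to $\{-\beta,\beta\}$, so $q$ and $p_0$ fall under the same case of (2.1). Thus $u_0\in\Phi(p_0)$ implies $u_0\in\Phi(q)$. Since also $u_\alpha\in\Phi(p_\alpha-\alpha u_\alpha)$, integrating (2.2) yields

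$$\begin{aligned}0&\le(q-p_\alpha+\alpha u_\alpha,\,u_0-u_\alpha)\\&=(p_0-p_\alpha,\,u_0-u_\alpha)-\alpha\|u_0-u_\alpha\|_{L^2}^2+\alpha\,(\chi_{E_\alpha}u_0,\,u_0-u_\alpha).\end{aligned}$$

The first term on the last line equals $-\|y_0-y_\alpha\|_{L^2}^2$, because $p_0-p_\alpha=-\mathcal S^\star(y_0-y_\alpha)$. □

The main result is an immediate consequence.

**Theorem 3.2.** *Assume (1.4) and set $K:=(C_pM^3)^{1/2}$. Then for all $\alpha>0$*

$$\|u_0-u_\alpha\|_{L^2}\le K\alpha^{1/2},\qquad\|y_0-y_\alpha\|_{L^2}\le K\alpha,\qquad\|p_0-p_\alpha\|_{L^\infty}\le C_SK\alpha. \tag{3.2}$$

*In particular, (1.5) holds as $\alpha\to0$ for every $d\le1$.*

*Proof.* Apply the Cauchy–Schwarz inequality to the right-hand side of (3.1). Dropping the state term gives the first of the bounds

$$\|u_0-u_\alpha\|_{L^2}\le\|\chi_{E_\alpha}u_0\|_{L^2},\qquad\|y_0-y_\alpha\|_{L^2}\le\alpha^{1/2}\|\chi_{E_\alpha}u_0\|_{L^2}, \tag{3.3}$$

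and inserting the first into (3.1) gives the second. By (1.4) with $\varepsilon=\alpha M$,

$$\|\chi_{E_\alpha}u_0\|_{L^2}^2\le M^2\mu(E_\alpha)\le K^2\alpha.$$

The estimate for the adjoint states follows from (1.7). □

### 3.2. Discussion of the proof and related ideas

The proofs in [2], Lemmas 8, 9 and Theorem 11, and in [1], Lemma 3.3 and Theorem 3.4, have three steps. Written for **(P)**, they read as follows.

1. One proves the growth condition
$$\beta\|u\|_{L^1}-\beta\|u_0\|_{L^1}-(p_0,u-u_0)\ge c\,\|u-u_0\|_{L^1}^2\qquad\text{for all }u\in U_{ad}.$$
For this, the integrand is bounded below by $||p_0|-\beta|\,|u-u_0|$, and $\Omega$ is split at a free level $\varepsilon$. The remainder is estimated with (1.4) and an $L^\infty$-bound for $u-u_0$. Finally, $\varepsilon$ is chosen in terms of $\|u-u_0\|_{L^1}$.
2. The optimality condition for $u_\alpha$ is added, which gives (1.6) with the extra term $c\|u_0-u_\alpha\|_{L^1}^2$ on the left.
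3. The right-hand side is bounded in $L^1$ and absorbed by Young's inequality.

Our proof is the computation of the second step, carried out with $q$ in place of $p_0$ and followed by the Cauchy–Schwarz inequality. It has no auxiliary estimate for general $u\in U_{ad}$, no parameter to balance, and no third error norm. What it shares with all the earlier proofs is that $\Omega$ is divided according to the distance of $p_0$ from $\pm\beta$. The growth condition has further uses, for instance for nonlinear state equations [7], which we do not address.

The shift has a simple interpretation. The relation $u_0\in\Phi(q)$ says that $u_0$ solves the regularized problem *exactly* once the term $\frac\alpha2\|u\|_{L^2}^2$ is replaced by $\frac\alpha2\|u-\chi_{E_\alpha}u_0\|_{L^2}^2$. The first bound in (3.3) is therefore an instance of the non-expansiveness of proximal maps, due to Moreau [6]. The idea that small perturbations leave the solution of a linear program unchanged goes back to Mangasarian and Meyer [5], and we apply it at each point outside $E_\alpha$. Measuring the error by the defect in a source-type condition is in the spirit of Hofmann's approximate source conditions [3]. We have not found (3.1) or (3.3) in the literature.

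The growth condition also yields a rate in $L^1$. This rate is not lost here. It follows from Theorem 3.2 by comparing active sets, as in [10], Lemma 3.3.

**Corollary 3.3.** *Under assumption (1.4), we have $\|u_0-u_\alpha\|_{L^1}\le2MC_p(M+C_SK)\,\alpha$ for all $\alpha>0$.*

*Proof.* By (3.2), $|p_\alpha-\alpha u_\alpha-p_0|\le\varepsilon:=(M+C_SK)\alpha$ almost everywhere. Lemma 2.1 and (2.1) then give $u_\alpha=u_0$ on $\{\,||p_0|-\beta|>\varepsilon\,\}$. The complement has measure at most $C_p\varepsilon$, and there $|u_0-u_\alpha|\le2M$. □

### 3.3. Other regularity assumptions and source conditions

The bounds (3.3) hold without (1.4), and only the points with $u_0\ne0$ contribute to them. Since $u_0=0$ on $\{|p_0|<\beta\}$, it is enough to control one side of the switching values. Suppose that, for some $\kappa>0$,

$$\mu\big(\{\beta\le|p_0|\le\beta+\varepsilon\}\big)\le C_p\,\varepsilon^\kappa\qquad\text{for all }\varepsilon\ge0.$$

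Then $\|\chi_{E_\alpha}u_0\|_{L^2}^2\le C_pM^{2+\kappa}\alpha^\kappa$, and (3.3) gives

$$\|u_0-u_\alpha\|_{L^2}=O(\alpha^{\kappa/2}),\qquad\|y_0-y_\alpha\|_{L^2}=O(\alpha^{(\kappa+1)/2}).$$

For $\beta=0$ these are the estimates (20) and (21) of [2].

In [11], the measure condition on one part of $\Omega$ was combined with a projected source condition on the other part. For source conditions of this kind, see Lorenz and Rösch [4]. This situation is covered by shifting with a different function. Let $P_{U_{ad}}$ be the pointwise projection onto $[u_a,u_b]$.

**Proposition 3.4.** *Suppose that $u_0=P_{U_{ad}}(\mathcal S^\star w)$ a.e. on a measurable set $I\subset\Omega$, for some $w\in L^2(\Omega)$. For $\alpha>0$ put $g:=u_0-\mathcal S^\star w$ and $F_\alpha:=\{\,||p_0|-\beta|\le\alpha|g|\,\}\setminus I$. Then*

$$\|y_0-y_\alpha\|_{L^2}^2+\alpha\|u_0-u_\alpha\|_{L^2}^2\le\alpha^2\|w\|_{L^2}^2+\alpha\|\chi_{F_\alpha}g\|_{L^2}^2. \tag{3.4}$$

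*In particular, the rates of Theorem 3.2 remain valid, with other constants, if (1.4) is required only for the part of the set that lies in $\Omega\setminus I$.*

*Proof.* Put $q:=p_0-\alpha(1-\chi_{F_\alpha})g$. Outside $I$ we get $u_0\in\Phi(q)$ as in Lemma 3.1. For almost all $x\in I$, the projection property says that $u_0(x)$ minimizes $v\mapsto g(x)v$ on $[u_a(x),u_b(x)]$. It also minimizes $\beta|v|-p_0(x)v$, and hence the sum

$$\beta|v|-p_0(x)v+\alpha g(x)v=\beta|v|-q(x)v.$$

Thus $u_0\in\Phi(q)$ on all of $\Omega$. Denote the left-hand side of (3.4) by $X$. The computation of Lemma 3.1 gives

$$X\le\alpha\,(w,\,y_0-y_\alpha)+\alpha\,(\chi_{F_\alpha}g,\,u_0-u_\alpha)\le\big(\alpha^2\|w\|_{L^2}^2+\alpha\|\chi_{F_\alpha}g\|_{L^2}^2\big)^{1/2}X^{1/2},$$

which proves (3.4). By (1.7), $g$ is bounded. The measure condition on $\Omega\setminus I$ therefore implies $\|\chi_{F_\alpha}g\|_{L^2}^2\le C_p\|g\|_{L^\infty}^3\,\alpha$, and the rates follow from (3.4) and (1.7). □

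## References

Numbered statements and formulas of [1, 2] are quoted from the arXiv versions.

[1] C. Clason, T.B.T. Do and F. Pörner, Error estimates for the approximation of multibang control problems. *Comput. Optim. Appl.* **71** (2018) 857–878. arXiv:1803.04298.

[2] N. von Daniels, Tikhonov regularization of control-constrained optimal control problems. *Comput. Optim. Appl.* **70** (2018) 295–320. arXiv:1704.05797.

[3] B. Hofmann, Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. *Math. Methods Appl. Sci.* **29** (2006) 351–371.

[4] D.A. Lorenz and A. Rösch, Error estimates for joint Tikhonov- and Lavrentiev-regularization of constrained control problems. *Appl. Anal.* **89** (2010) 1679–1691. arXiv:0909.4648.

[5] O.L. Mangasarian and R.R. Meyer, Nonlinear perturbation of linear programs. *SIAM J. Control Optim.* **17** (1979) 745–752.

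[6] J.-J. Moreau, Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** (1965) 273–299.

[7] F. Pörner and D. Wachsmuth, Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. *Math. Control Relat. Fields* **8** (2018) 315–335. arXiv:1705.01427.

[8] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* **44** (2009) 159–181.

[9] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier (Grenoble)* **15** (1965) 189–258.

[10] G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM: COCV* **17** (2011) 858–886.

[11] G. Wachsmuth and D. Wachsmuth, Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. *Control Cybernet.* **40** (2011) 1125–1158.
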